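\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Do-no-harm for correlated liquid democracy on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{On noisy electorates and the square-root load barrier}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the common-signal model of liquid democracy, voters delegate before a public signal determines how competent each of them is. Gilbert, Schmid, Schnell, Svoboda and Yeo gave confounded-set and certified-path mechanisms that improve terminal competence in every signal state. Their guarantees for the majority outcome need either dispersion and concentration hypotheses, or bounded in-degree and a large margin.

We obtain statewise do-no-harm without these conditions, for $n$ voters whose direct vote has variance $\Omega(n)$ in every state. Some assumption on the variance is unavoidable. Suppose that voters choose delegates independently, chains have bounded length, and each delegator gains a fixed amount of competence in expectation. If $d$ voters delegate and each voter handles at most $\Lambda$ votes, both in expectation, we show that the loss against direct voting is at most $2\exp(-\Omega(n/\Lambda^2+d/\Lambda))$. The exponent is optimal up to a constant factor.

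We then give balanced versions of both mechanisms for any fixed number of signal states, assuming that voters know $n$ and can exchange messages along awareness edges. They satisfy statewise do-no-harm on every directed graph. For any prescribed $B=o(\sqrt n)$ they also delegate, up to $o(n)$, as many votes as the best centrally planned delegation of the same kind and of load at most $B$; for certified paths the comparison is with plans using the same certificates. Constantly many rounds suffice when $B=n^{1/2-\varepsilon}$, and no distributed mechanism has both guarantees when $B$ is of order $\sqrt n$.
\end{abstract}

\section{Introduction}
In liquid democracy a voter may hand her vote to someone else, who may hand it on again. When one of two alternatives is correct, passing votes to better informed voters raises the expected number of correct ballots. It also ties ballots together, since a single mistake by a delegate spoils all the votes she holds. A mechanism \emph{does no harm} if, in large electorates, the second effect never noticeably outweighs the first~\cite{KMP}.

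Gilbert et al.~\cite{GSSSY} study this tension when a public signal arrives between delegation and voting, so that a voter has one competence for each signal state. Their \emph{confounded-set} mechanism randomises between neighbours who are better in one state and not much worse in the other. Their Theorem~2 proves acyclicity and a gain in expected competence, and derives do-no-harm only under additional hypotheses on the weights and on the mechanism's randomness. Their \emph{certified-path} mechanism follows paths whose labels certify a gain in both states. Their Theorem~3 bounds its weights when the in-degree is bounded. The accompanying error bound is effective when the expected margin is $\omega(\sqrt n)$, and closer elections are referred to the scalar analysis of~\cite{CGSSY}. This leads to the following question.

\smallskip
\emph{How much delegation is safe in every signal state, and can voters find that much delegation by local communication on an arbitrary graph?}
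\smallskip

There are three obstacles. Tail bounds say nothing about close elections. A realised confounded-set delegation can be harmful in one state, so we cannot argue one realisation at a time. Finally, on a general graph votes must be steered away from popular voters without upsetting the balance between states.

\subsection{Our contribution}
The number of states and the label margins are fixed throughout. Our asymptotic guarantees for the outcome concern \emph{noisy} instances, where the direct vote has variance $\Omega(n)$ in every state. Competences bounded away from $0$ and $1$ suffice for this. The \emph{load} of a voter is the expected number of votes that reach her.

\smallskip\noindent{\bf Exponentially small harm.}
Theorem~\ref{thm:decouple} compares a delegated election, in which voters choose independently and chains have bounded length, with an election of independent ballots. If delegators gain a fixed expected margin, loads are at most $\Lambda$, and $d$ voters delegate in expectation, the loss is at most $2\exp(-\Omega(n/\Lambda^2+d/\Lambda))$. Proposition~\ref{prop:tight} matches the exponent. Thus one first-moment condition, $\Lambda=o(\sqrt n)$, replaces both additional hypotheses of~\cite[Theorem~2]{GSSSY}. On bounded-in-degree graphs the mechanisms of~\cite{GSSSY} lose at most $e^{-\Omega(n)}$, however close the election.

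\smallskip\noindent{\bf Balanced mechanisms on arbitrary graphs.}
Theorem~\ref{thm:main} removes every condition on the graph, for voters who know $n$ and communicate along awareness edges. Given $B=o(\sqrt n)$, our two mechanisms keep acyclicity and the competence margins of~\cite{GSSSY} and satisfy statewise do-no-harm. They come within $o(n)$ delegators of the best plan with loads at most $B$ in the corresponding class of Section~\ref{sec:classes}. They succeed with probability $1-o(1)$ whenever the margin guaranteed by such a plan gives the correct alternative a linear lead.

\smallskip\noindent{\bf The square-root barrier.}
No distributed mechanism that does no harm can match even a constant fraction of the delegations of every plan of load $c\sqrt n$, whatever its number of rounds (Proposition~\ref{prop:barrier}). The range of $B$ in Theorem~\ref{thm:main} is therefore optimal.

\begin{table}[htb]
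\centering\small
\begin{tabular}{|p{2.3cm}|p{5.5cm}|p{6.6cm}|}
\hline
Mechanism & Guarantee in~\cite{GSSSY} & Guarantee here, on noisy instances\\ \hline\hline
Confounded set & Do-no-harm under dispersion and concentration hypotheses & Loss at most $2\exp(-\Omega(n/\Lambda^2+d/\Lambda))$\\ \hline
Certified path & Vanishing error for bounded in-degree and margin $\omega(\sqrt n)$ & Loss $e^{-\Omega(n)}$ for bounded in-degree and any margin\\ \hline
Balanced versions & Not considered & Do-no-harm on all graphs; $O(1/\varepsilon)$ rounds to compete with load $n^{1/2-\varepsilon}$\\ \hline
\end{tabular}
\caption{Statewise guarantees for the majority outcome.}
\end{table}

\subsection{Related work}
\noindent{\bf Algorithmic liquid democracy.}
The closest work is~\cite{GSSSY}. The model, the potential function and the path certificates all come from there. With a single state, Kahng et al.~\cite{KMP} show that mechanisms without communication cannot combine do-no-harm with positive gain on all graphs. They achieve both with a central mechanism that caps weights at $o(\sqrt{\log n})$, for competences bounded away from $0$ and $1$. Halpern et al.~\cite{HHJMPR} allow weights $o(n)$, provided that delegation raises the mean by $\Omega(n)$. Chatterjee et al.~\cite{CGSSY} obtain positive results on several graph classes by controlling the variance of the delegated vote. For delegations with a fixed margin, the first term of our exponent raises the cap of~\cite{KMP} to $o(\sqrt n)$, and the second covers the regime of~\cite{HHJMPR}. Distributed delegation without a ground truth is studied in~\cite{factions}.

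\smallskip\noindent{\bf Background risk.}
Independent noise can turn a gain in expectation into stochastic dominance~\cite{PST}, and Mu et al.~\cite{MPST} quantify this through the logarithmic derivative of the noise density. Our use of undelegated votes as noise is in the same spirit. Here, however, the voters who supply the noise depend on the mechanism's random choices. We combine this idea with Lindeberg's replacement method and a Dobrushin-style influence recursion.

\smallskip\noindent{\bf Load balancing.}
G\"olz et al.~\cite{GKMP} minimise the largest weight centrally when voters offer several delegation options. Our spreading routine is a variant of the standard doubling algorithm for distributed fractional matching; see~\cite[Lemma~4.5]{Fischer}.

\section{Model}\label{sec:model}
\subsection{Delegated voting under a common signal}
\noindent{\bf Voters and competences.}
An instance consists of a directed awareness graph on $V=\{1,\dots,n\}$ and a competence $p_i^b\in[0,1]$ for each voter $i$ and state $b\in\{1,\dots,m\}$. In state $b$ the votes $X_i\sim\operatorname{Bernoulli}(p_i^b)$ are independent of each other and of the delegation. Put
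\[
\mu_b=\sum_ip_i^b,\qquad \sigma_b^2=\sum_ip_i^b(1-p_i^b).
\]
The instance is \emph{$\kappa$-noisy} if $\sigma_b^2\ge\kappa n$ for every $b$.

\smallskip\noindent{\bf Vote delegation.}
A \emph{delegation} is a possibly random acyclic subgraph with out-degrees at most one. The \emph{chain} of $i$ is the path from $i$ to its sink $\tau(i)$. The \emph{ballot} of $i$ is $\xi_i=X_{\tau(i)}$, and the outcome is correct if the tally $Y=\sum_i\xi_i$ is at least $n/2$. The \emph{load} $\ell_j$ is the expected number of chains containing $j$, including her own. A delegation has \emph{margin} $\delta\in(0,1]$ if
\[
\E\,p^b_{\tau(i)}\ge p_i^b+\delta\,\PP[i\text{ delegates}]\qquad\text{for all }i\text{ and }b.
\]

\begin{definition}[Independent rule]
In an independent rule each voter $i$, independently of the others, delegates to $j$ with probability $Q_{ij}$ and votes directly with probability $1-q_i$, where $q_i=\sum_jQ_{ij}$. The rule has depth at most $L$, for an integer $L\ge1$, if the graph $\{(i,j):Q_{ij}>0\}$ has no walk with more than $L$ edges. We write $d=\sum_iq_i$.
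\end{definition}
For such a rule, the first identity below follows from independence, and the second bound holds because its left side is the expected total length of the chains:
\begin{equation}\label{eq:load}
\ell_j=1+\sum_i\ell_iQ_{ij},\qquad \sum_j(\ell_j-1)\le Ld.
\end{equation}

\noindent{\bf Labels and communication.}
Fix $\alpha_b\in(0,1)$ and $\beta_b\ge0$. An edge $(i,j)$ is \emph{favoured} in state $b$ if $p_j^b-p_i^b\ge\alpha_b$, and \emph{confounded} in state $b$ if $p_i^b-p_j^b>\beta_b$. In a \emph{distributed mechanism} a voter knows $n$, her identifier, her incident edges, and these labels on her outgoing edges. She never sees a competence. In each synchronous round, messages of any size may cross each edge in both directions.

\subsection{Delegation desiderata}
Let $P_M^b$ be the probability that mechanism $M$ gives the correct outcome in state $b$, and let $D$ be direct voting. Put $\gain_b=P_M^b-P_D^b$, and call $-\gain_b$ the \emph{loss}. A mechanism satisfies \emph{statewise do-no-harm (DNH)} on a class of instances if $\gain_b\ge-o(1)$ as $n\to\infty$, uniformly over the class and the states. This implies ex ante DNH under every signal prior. It has \emph{positive gain} if, for every large $n$, its gain on some instance exceeds a fixed positive constant. We will prove gain on all instances that meet explicit conditions.

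Constants in asymptotic notation may depend on $m,\alpha_b,\beta_b,\delta,\kappa$ and other parameters described as fixed, but not on the instance.

\subsection{Sound and certified delegations}\label{sec:classes}
An edge is \emph{admissible} if it is confounded in no state. Its \emph{type} is the set $S$ of states in which it is favoured. Along it, competence in state $b$ rises by at least $g_b(S)$, where $g_b(S)=\alpha_b$ for $b\in S$ and $g_b(S)=-\beta_b$ otherwise. The two lemmas below are slight extensions of arguments in~\cite{GSSSY}.

\begin{definition}[Sound delegation]
Let $\chi=\sum_b\beta_b/(\alpha_b+\beta_b)$ and $0<\delta\le\min_b\alpha_b$. A type $S$, and any admissible edge of that type, is acceptable if $|S|>\chi$. A probability vector $\lambda$ on the acceptable types is $\delta$-sound if $\sum_S\lambda_Sg_b(S)\ge\delta$ for every $b$. A delegation is $\delta$-sound if it uses only acceptable edges and, conditional on a voter delegating, the type of her edge has a $\delta$-sound law.
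\end{definition}

\begin{lemma}[Depth and margin of sound rules]\label{lem:sound}
Every walk of acceptable edges has length at most
$L=\bigl\lceil(\lfloor\chi\rfloor+1-\chi)^{-1}\sum_b(\alpha_b+\beta_b)^{-1}\bigr\rceil$.
Every $\delta$-sound independent rule has margin $\delta$.
\end{lemma}
\begin{proof}
The potential $\sum_bp_i^b/(\alpha_b+\beta_b)$ lies between $0$ and $\sum_b(\alpha_b+\beta_b)^{-1}$. It rises by at least $|S|-\chi\ge\lfloor\chi\rfloor+1-\chi$ along an acceptable edge of type $S$. This bounds the length. By induction in order of decreasing potential,
\[
\E\,p^b_{\tau(i)}-p_i^b=\sum_jQ_{ij}(\E\,p^b_{\tau(j)}-p_i^b)\ge\sum_jQ_{ij}(p_j^b-p_i^b)\ge\delta q_i,
\]
which is the margin condition. \qed
\end{proof}

The two one-round mechanisms of~\cite{GSSSY}, which have $m=2$, are sound independent rules. The \emph{intersection} mechanism samples uniformly from the neighbours favoured in both states, if there are enough of them. The confounded-set mechanism has a second branch. It picks a state $b$ with a fixed probability $\lambda_b$ and samples uniformly from the admissible neighbours favoured in $b$. The parameter assumptions of~\cite[Theorem~2]{GSSSY} say exactly that $\chi<1$ and $\delta=\min_b(\lambda_b\alpha_b-(1-\lambda_b)\beta_b)>0$.

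\begin{definition}[Certified delegation]
Assume $\alpha_b>\beta_b$ for all $b$. Give an admissible edge of type $S$ the score $e_{ij}\in\{-1,1\}^m$ whose $+1$ coordinates are those in $S$. Let $R$ assign a certificate $R_i\in\mathbb Z_{\ge0}^m$ to each voter. An $R$-edge is an admissible edge $(i,j)$ with $R_i\ne0$ and $R_i\le R_j+e_{ij}$ coordinatewise. An $R$-path is a nonempty walk of $R$-edges ending at a voter with certificate $0$. A delegation is $R$-certified if the chain of every delegator is an $R$-path.
\end{definition}

\begin{lemma}[Length and margin of certified paths]\label{lem:cert}
The $R$-edges form an acyclic graph. Every $R$-path has at most $T=1+\lceil2/\max_b(\alpha_b-\beta_b)\rceil$ edges and raises competence by at least $\alpha_b-\beta_b$ in every state $b$.
\end{lemma}
\begin{proof}
Sum $e_{ij}\ge R_i-R_j$ along an $R$-path, or a cycle of $R$-edges, of length $k\ge1$. The total score is nonnegative, so in each state at least $\lceil k/2\rceil$ edges are favoured. Competence therefore rises by at least $\lceil k/2\rceil(\alpha_b-\beta_b)$. This excludes cycles, and it gives $k\le T$ because the rise is at most $1$. \qed
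\end{proof}

The certified-path mechanism of~\cite{GSSSY} starts from $R=0$. For $T$ rounds, a voter $i$ replaces $R_i$ by $R_j+e_{ij}$ and points to $j$ whenever this raises some coordinate and lowers none. Certificates never decrease, so the final pointers are $R$-edges and form an $R$-certified delegation. This works for every $m$.

\section{Delegation with bounded load}
\subsection{Why load and noise cannot be ignored}
Put $p_*=(1-\max_b\alpha_b)/2$. A \emph{$w$-star} has a centre of competence $1-p_*$ and $w$ leaves of competence $p_*$, in every state. Each leaf is aware only of the centre, and these edges are favoured in all states. Delegating along them is $\delta$-sound, and it is what the certified-path mechanism does. Let $t=\lceil n/2\rceil-1$, so that the outcome is wrong exactly when $Y\le t$, and let $C_0=(2/p_*)\ln(2/p_*)$.

\begin{lemma}[Stars in a tilted electorate]\label{lem:stars}
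Let $s,w\ge1$ with $s(w+1)\le n/4$, and let $0<\theta\le1$. Take $s$ disjoint $w$-stars and $N=n-s(w+1)$ isolated voters of competence $u$, where $u/(1-u)=e^\theta t/(N-t)$. This instance is $\frac1{12}$-noisy. Let $f_0$ be the failure probability of direct voting, and $f$ the failure probability when a given set of $J$ leaves delegates. Then
\[
f\ge p_*^s\,e^{p_*\theta J/2}f_0,\qquad\text{and}\qquad f\ge\tfrac14\,p_*^s\,e^{-\theta^2n/4}\quad\text{if }J=sw.
\]
\end{lemma}
\begin{proof}
Since $1/4\le t/N\le2/3$, the odds $u/(1-u)$ lie in $[1/3,2e]$. Hence $Nu(1-u)\ge N/9\ge n/12$.

Let $Z\sim\operatorname{Bin}(N,u)$ and $F(x)=\PP[Z\le x]$. For $1\le x\le t$,
\[
\frac{\PP[Z=x-1]}{\PP[Z=x]}=\frac{x(1-u)}{(N-x+1)u}\le e^{-\theta},
\]
so $F(x-1)\le e^{-\theta}F(x)$ for all integers $x\le t$. Let $A$ count the correct votes of the $J$ chosen leaves, and $A'$ those of the other leaves. Considering the event that all centres err gives $f\ge p_*^s\,\E F(t-A')$. Discarding the centres' votes gives
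\[
f_0\le\E F(t-A'-A)\le\E e^{-\theta A}\;\E F(t-A')\le e^{-p_*\theta J/2}\,\E F(t-A'),
\]
where we used $1-e^{-\theta}\ge\theta/2$. This proves the first bound.

If $J=sw$, then $f\ge p_*^sF(t)$. The law of $Z$ is the exponential tilt by $\theta$ of $Z_0\sim\operatorname{Bin}(N,t/N)$, which has median $t$. Cauchy--Schwarz and Hoeffding's lemma yield
\[
\tfrac14\le\PP[Z_0\le t]^2\le F(t)\;\E e^{\theta Z_0}\;\E e^{-\theta Z_0}\le F(t)\,e^{\theta^2n/4},
\]
which proves the second bound. \qed
\end{proof}

\begin{proposition}[Lower bound on the loss]\label{prop:tight}
If $s\ge1$, $w\ge C_0$ and $s(w+1)\le n/4$, there is a $\frac1{12}$-noisy instance on which $d=sw$ delegations along edges favoured in all states, with largest load $w+1$, cause loss at least $\exp(-O(n/w^2+d/w))$ in every state.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:stars} with $\theta=C_0/w$ and $J=sw$. Then $f\ge2^sf_0$, so the loss is at least $f/2\ge\frac18p_*^s\exp(-C_0^2n/(4w^2))$. \qed
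\end{proof}

\begin{proposition}[Square-root barrier]\label{prop:barrier}
Fix $c>0$ and let $w=\lfloor c\sqrt n\rfloor-1$. Let $G_n$ consist of $\lfloor n/(w+1)\rfloor$ disjoint $w$-stars, with the remaining voters isolated, so that $n-o(n)$ voters can delegate with loads at most $c\sqrt n$. Every distributed mechanism that satisfies DNH on $\frac1{12}$-noisy instances has $o(n)$ expected delegators on $G_n$.
\end{proposition}
\begin{proof}
Suppose it has at least $\rho n$ expected delegators for infinitely many $n$, with $\rho>0$. Then the number $J$ of delegating leaves in some star has $\E J\ge\rho w$. Keep this star, and isolate all other voters as in Lemma~\ref{lem:stars} with $s=1$ and $\theta=C_0/(\rho w)$. No message enters the star in either instance, so the law of $J$ is unchanged. By Jensen's inequality the mechanism fails with probability at least $p_*e^{p_*\theta\rho w/2}f_0=2f_0$.

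The loss is thus at least $f_0\ge\PP[Z\le t-w-1]$, where $Z\sim\operatorname{Bin}(N,u)$. Here $\E Z-t\le\theta N/4=O(\sqrt n)$, $w=O(\sqrt n)$ and $\operatorname{Var}Z\ge n/12$. By the Berry--Esseen theorem this probability is bounded away from zero, contradicting DNH. \qed
\end{proof}

\begin{remark}[Some noise is necessary]\label{rem:noise}
Take one $1$-star and $n-2$ isolated voters, of whom $t$ are always right and the rest always wrong. Direct voting fails with probability $p_*(1-p_*)$. If the leaf delegates, the failure probability is $p_*$. So without a noise assumption the certified-path mechanism violates DNH even for in-degree one. By the isolation argument above, so does every distributed mechanism that has $\Omega(n)$ expected delegators on a union of $1$-stars.
\end{remark}

\subsection{Decoupling the ballots}
Fix a state and omit it from the notation. Consider an independent rule of depth at most $L$ with loads at most $\Lambda$, and put
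\[
W=(L+1)\Lambda\ge2,\qquad \hat p_i=\E\xi_i=\E\,p_{\tau(i)}.
\]
Number the voters so that $Q_{ij}>0$ implies $j<i$.

A delegation matters only when the delegator is pivotal. We therefore want to show that conditioning on the exact tally reveals little about any one ballot. The first lemma says that sums of independent votes have a smooth law, up to a small additive term.

\begin{lemma}[Smoothness of independent votes]\label{lem:smooth}
Let $Z$ be a sum of independent Bernoulli variables with variance at least $v>0$, and let $\varphi(x)=\PP[Z=x]$. For $0<\theta\le1/4$ put $a=\frac{2}{\theta v}e^{-\theta^2v/3}$. Then $\varphi(x\pm1)+a\le e^\theta(\varphi(x)+a)$ for every integer $x$.
\end{lemma}
\begin{proof}
Complementing the summands exchanges the two signs. Since $e^\theta-1\ge\theta$, it suffices to prove $\varphi(x+1)-e^\theta\varphi(x)\le\theta a$.

For $u\ge0$ let $\psi(u)=\ln\E e^{-uZ}$ and $\varphi_u(x)=\varphi(x)e^{-ux-\psi(u)}$. This is again the law of a sum of independent Bernoulli variables. The tilt multiplies the variance of a summand with mean $p$ by $e^{-u}/(1-p+pe^{-u})^2\ge e^{-u}$. So $\varphi_u$ has mean $-\psi'(u)$ and variance $\psi''(u)\ge e^{-u}v$. We have
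\[
\varphi(x+1)-e^\theta\varphi(x)=e^{\theta(x+1)+\psi(\theta)}\bigl(\varphi_\theta(x+1)-\varphi_\theta(x)\bigr).
\]
Suppose the last difference is positive. By Lemma~\ref{lem:bernoulli} in the appendix it is at most $e^\theta/v$, and $x\le-\psi'(\theta)$. Hence
\[
\theta x+\psi(\theta)\le\psi(\theta)-\theta\psi'(\theta)=-\int_0^\theta u\,\psi''(u)\,du\le-\tfrac12e^{-\theta}\theta^2v\le-\tfrac13\theta^2v.
\]
The claim follows because $e^{2\theta}\le2$. \qed
\end{proof}

The next lemma bounds the effect of overriding a few voters. Let $\mathcal A=V\cup\{*\}$. For $A\subseteq V$ define a random vector $z^A\in\mathcal A^n$ by setting $z_i^A=*$ if the chain of $i$ meets $A$, and $z_i^A=\tau(i)$ otherwise. Call $\Psi:\mathcal A^n\to(0,\infty)$ \emph{$\theta$-smooth} if changing one coordinate changes $\ln\Psi$ by at most $\theta$.

\begin{lemma}[Pinning]\label{lem:pin}
If $\Psi$ is $\theta$-smooth and $e\theta\Lambda\le1/L$, then $\E\Psi(z^A)\ge\exp(-e\theta\Lambda|A|)\,\E\Psi(z^\emptyset)$ for every $A\subseteq V$.
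\end{lemma}
\begin{proof}
It suffices to show that adding one voter $v$ to a set $A$ costs a factor of at most $\exp(e\theta\Lambda)$. Replace the rows of $Q$ indexed by $A$ with zeros, which increases neither the depth nor any load. Put $o_i=*$ for $i\in A$ and $o_i=i$ otherwise. Then $z^A$ is generated in the order $1,\dots,n$: coordinate $k$ copies coordinate $j$ with probability $Q_{kj}$, and is set to $o_k$ with probability $1-q_k$.

Let $\Psi_n=\Psi$, and for all $z\in\mathcal A^{k-1}$ define
\[
\Psi_{k-1}(z)=(1-q_k)\Psi_k(z,o_k)+\sum_{j<k}Q_{kj}\Psi_k(z,z_j).
\]
Thus $\E\Psi(z^A)=\E\Psi_k(z_1^A,\dots,z_k^A)$ for every $k$. Define, by downward recursion,
\[
u_{j,k}=\theta+\sum_{i>k}Q_{ij}(e^{u_i}-1)\quad(j\le k),\qquad u_j=u_{j,j}.
\]

We claim that changing coordinate $j$ changes $\ln\Psi_k$ by at most $u_{j,k}$. This holds for $k=n$. Assume it for $k$, and let $z,z'\in\mathcal A^{k-1}$ differ only in coordinate $j$. Replacing $z$ by $z'$ in the first argument of each term gives
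\[
\Psi_{k-1}(z)\le e^{u_{j,k}}\Bigl(\Psi_{k-1}(z')+Q_{kj}\bigl(\Psi_k(z',z_j)-\Psi_k(z',z'_j)\bigr)\Bigr).
\]
The values of $\Psi_k(z',\cdot)$ are within a factor $e^{u_k}$ of each other, and $\Psi_{k-1}(z')$ is an average of them. So the inner difference is at most $(e^{u_k}-1)\Psi_{k-1}(z')$. Using $1+y\le e^y$, we get $\Psi_{k-1}(z)\le e^{u_{j,k-1}}\Psi_{k-1}(z')$, as claimed.

Let $h(j)\le L$ be the length of the longest walk ending at $j$ in the support of $Q$. We show by induction on $h(j)$ that
\[
u_j\le(1+1/L)^{h(j)}\theta\ell_j\le e\theta\Lambda.
\]
If $Q_{ij}>0$, then $h(i)<h(j)$, so $u_i\le1/L\le1$ and $e^{u_i}-1\le u_i+u_i^2\le(1+1/L)u_i$. Therefore $u_j\le\theta+(1+1/L)^{h(j)}\theta\sum_i\ell_iQ_{ij}$, and~\eqref{eq:load} completes the induction.

Adding $v$ to $A$ changes neither $\Psi_v$ nor the law of the first $v-1$ coordinates. It therefore changes $\E\Psi_v(z^A_1,\dots,z^A_v)$ by a factor of at most $e^{u_v}\le\exp(e\theta\Lambda)$. \qed
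\end{proof}

\begin{lemma}[Ballots conditional on the tally]\label{lem:pivot}
Let $0<\eta\le1$, and let $\sigma$ be any number with $x:=\eta\sigma/W\ge2$. Suppose that $\sum_ip_i(1-p_i)\ge5\sigma^2/6$ and $d\le\sigma^2/32$. Then for every voter $j$ and integer $r$,
\[
\PP[\xi_j=1,\,Y=r]\ge(\hat p_j-\eta)\,\PP[Y=r]-\varepsilon_0,\qquad
\varepsilon_0=\frac{18W}{\sigma^2}e^{-x^2/81}+2e^{-\sigma^2/8}.
\]
\end{lemma}
\begin{proof}
Note that $\sigma\ge2W\ge4$. Put $\theta=\eta/(3W)\le1/6$, and take $a$ from Lemma~\ref{lem:smooth} with $v=\sigma^2/3$. With $\varepsilon_1=e^{-\sigma^2/8}$ we have $\varepsilon_0=\eta a+2\varepsilon_1$. Set $X_*=1$ and define
\[
\omega(z)=\PP\Bigl[\sum_iX_{z_i}=r\Bigr],\qquad
\mathcal Z=\bigl\{z\in\mathcal A^n:\ |\{i:z_i\ne i\}|\le\sigma^2/2\bigr\}.
\]

Let $z,z'\in\mathcal Z$, at Hamming distance $\operatorname{dist}(z,z')$. Call a voter $i$ \emph{free} if, in both vectors, the symbol $i$ occurs in coordinate $i$ and nowhere else. At most $2\sigma^2$ voters are not free. The sum $Z$ of the free votes therefore has variance at least $5\sigma^2/6-\sigma^2/2=\sigma^2/3$. The two tallies are $Z+U$ and $Z+U'$, where $(U,U')$ is independent of $Z$ and $|U-U'|\le\operatorname{dist}(z,z')$. Applying Lemma~\ref{lem:smooth} conditionally on $(U,U')$ gives
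\[
\omega(z)+a\le e^{\theta\operatorname{dist}(z,z')}(\omega(z')+a).
\]
We extend $\omega+a$ beyond $\mathcal Z$ by McShane's formula~\cite{McShane}:
\[
\Psi(z)=\min\Bigl\{1+a,\ \min_{z'\in\mathcal Z}e^{\theta\operatorname{dist}(z,z')}(\omega(z')+a)\Bigr\}.
\]
This function is $\theta$-smooth, takes values in $[a,1+a]$, and equals $\omega+a$ on $\mathcal Z$.

Let $|A|\le L+1$, so that $|A|\le W\le\sigma^2/4$. We have $z_i^A\ne i$ only if $i\in A$ or $i$ delegates. Thus $z^A\notin\mathcal Z$ requires more than $\sigma^2/4$ delegators. By~\eqref{eq:chernoff} this has probability at most $e^d2^{-\sigma^2/4}\le\varepsilon_1$. It follows that $|\E\Psi(z^A)-a-\E\omega(z^A)|\le\varepsilon_1$. Also $\E\omega(z^\emptyset)=\PP[Y=r]$ and $e\theta\Lambda(L+1)\le\eta$. Lemma~\ref{lem:pin} now gives
\begin{equation}\label{eq:pinned}
\E\omega(z^A)\ge(1-\eta)\bigl(\PP[Y=r]+a-\varepsilon_1\bigr)-a-\varepsilon_1\ge(1-\eta)\,\PP[Y=r]-\varepsilon_0.
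\end{equation}

Finally, partition the event $\xi_j=1$ according to the chain of $j$. A part in which this chain has vertex set $A$ is determined by the choices and votes of the voters in $A$. On that part $Y=\sum_iX_{z_i^A}$, and this sum depends only on choices and votes outside $A$. So the conditional probability of $Y=r$ on that part is $\E\omega(z^A)$. The parts have total probability $\hat p_j\le1$, and~\eqref{eq:pinned} proves the lemma. \qed
\end{proof}

\begin{theorem}[Decoupling]\label{thm:decouple}
Fix a state, and consider an independent rule of depth at most $L$ with loads at most $\Lambda$. Let $W=(L+1)\Lambda$, $\sigma^2=\sum_ip_i(1-p_i)$ and $0<\eta\le1$. Let $\tilde Y$ be a sum of independent variables $\tilde X_i\sim\operatorname{Bernoulli}(\tilde p_i)$, where $p_i\le\tilde p_i\le\hat p_i-\eta q_i$ for all $i$. Then for every integer $r$,
\[
\PP[Y>r]\ \ge\ \PP[\tilde Y>r]-2\exp\Bigl(-\frac{\eta^2}{100}\Bigl(\frac{\sigma^2}{W^2}+\frac dW\Bigr)\Bigr).
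\]
\end{theorem}
\begin{proof}
Put $x=\eta\sigma/W$ and $y=\eta^2d/W$, so that the error term is $2e^{-(x^2+y)/100}$. The numbers $p_i$ and $\hat p_i$, and hence also $\tilde p_i$, lie in the interval $I_i=(1-q_i)p_i+[0,q_i]$.

\smallskip\noindent\emph{Few delegations: $d\le\sigma^2/(16W)$.}
Here $y\le x^2/16$, so it suffices to bound the error by $2e^{-x^2/81}$. This is trivial for $x<2$. Assume $x\ge2$, whence $\sigma\ge4$. Take the $\tilde X_i$ independent of everything else, and set
\[
Y_k=\sum_{i\le k}\xi_i+\sum_{i>k}\tilde X_i,\qquad Y^{-k}=Y_k-\xi_k.
\]
Then $Y_0=\tilde Y$ and $Y_n=Y$.

The variable $Y^{-k}$ is the tally of an independent rule on $V\setminus\{k\}$: voters before $k$ behave as before, and voters $i>k$ vote directly with competence $\tilde p_i$. This rule has depth at most $L$, loads at most $\Lambda$, and at most $d\le\sigma^2/32$ expected delegators. Since $|\tilde p_i-p_i|\le q_i$, the variances of its votes sum to at least $\sigma^2-\frac14-d\ge5\sigma^2/6$. So Lemma~\ref{lem:pivot} applies to it.

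Write $\rho_k=\PP[Y^{-k}=r]$. The choice and vote of $k$ are independent of $Y^{-k}$ and of the earlier ballots, and $\hat p_k=(1-q_k)p_k+\sum_jQ_{kj}\hat p_j$. Hence
\begin{align*}
\PP[Y_k>r]-\PP[Y_{k-1}>r]
&=(1-q_k)p_k\rho_k+\sum_{j<k}Q_{kj}\,\PP[\xi_j=1,\,Y^{-k}=r]-\tilde p_k\rho_k\\
&\ge(\hat p_k-\eta q_k-\tilde p_k)\rho_k-q_k\varepsilon_0\ \ge\ -q_k\varepsilon_0.
\end{align*}
Summing over $k$, and using $x\le\sigma/2$, bounds the error by
\[
d\varepsilon_0\le\tfrac98e^{-x^2/81}+\tfrac{\sigma^2}{16}e^{-\sigma^2/8}\le\tfrac98e^{-x^2/81}+\tfrac1e\,e^{-\sigma^2/16}\le2e^{-x^2/81}.
\]

\noindent\emph{Many delegations: $d>\sigma^2/(16W)$.}
Here $y\ge(x^2+y)/17$, so it suffices to find a coupling with $\PP[Y<\tilde Y]\le e^{-y/5}$. Given the earlier ballots, $\xi_i$ is Bernoulli with mean
\[
\zeta_i=(1-q_i)p_i+\sum_{j<i}Q_{ij}\xi_j\in I_i.
\]
With independent uniform variables $U_i$ on $[0,1]$, we may therefore take $\xi_i=\mathbf 1[U_i\le\zeta_i]$ and $\tilde X_i=\mathbf 1[U_i\le\tilde p_i]$.

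Multiply the identity $\xi_i-\hat p_i=(\xi_i-\zeta_i)+\sum_jQ_{ij}(\xi_j-\hat p_j)$ by $\ell_i$ and sum over $i$. By~\eqref{eq:load} this gives $Y-\E Y=\sum_i\ell_i(\xi_i-\zeta_i)$. Consequently
\[
Y-\tilde Y\ge\eta d+\sum_iN_i,\qquad N_i=\ell_i(\xi_i-\zeta_i)-(\tilde X_i-\tilde p_i).
\]
The $N_i$ are martingale differences with $|N_i|\le\Lambda+1\le W$. Given $U_1,\dots,U_{i-1}$, the variable $N_i$ is the centred version of $(\ell_i-1)\xi_i+(\xi_i-\tilde X_i)$, and $\xi_i\ne\tilde X_i$ with probability $|\zeta_i-\tilde p_i|\le q_i$. Its conditional variance is thus at most $\frac12(\ell_i-1)^2+2q_i$. By~\eqref{eq:load} these bounds sum to at most $\frac12\Lambda Ld+2d\le\frac32Wd$. Freedman's inequality yields
\[
\PP[Y<\tilde Y]\le\exp\Bigl(-\frac{\eta^2d^2}{2(W\eta d+\frac32Wd)}\Bigr)\le e^{-y/5},
\]
as required. \qed
\end{proof}

\subsection{Do-no-harm without concentration hypotheses}
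\begin{corollary}[Loss and gain]\label{cor:loss}
An independent rule of depth at most $L$, with loads at most $\Lambda$ and margin $\delta$, satisfies
\[
\gain_b\ge-2\exp\Bigl(-\frac{\delta^2}{100}\Bigl(\frac{\sigma_b^2}{W^2}+\frac dW\Bigr)\Bigr)
\]
in every state, where $W=(L+1)\Lambda$. Moreover, fix $\kappa,c>0$. On $\kappa$-noisy instances with $W=o(\sqrt n)$, $d\ge c\sqrt n$ and $|\mu_b-n/2|\le\sqrt n/c$, we have $\gain_b=\Omega(1)$.
\end{corollary}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:decouple} with $r=\lceil n/2\rceil-1$, $\eta=\delta$ and $\tilde p_i=p_i^b$. For the second, take $\eta=\delta/2$ and $\tilde p_i=p_i^b+\delta q_ic\sqrt n/(2d)$. Compared with the direct tally, the mean of $\tilde Y$ is larger by $\delta c\sqrt n/2$ and its variance differs by $O(\sqrt n)$. Both variances are $\Theta(n)$, and both means are within $O(\sqrt n)$ of $r$. The Berry--Esseen theorem gives $\PP[\tilde Y>r]-P_D^b=\Omega(1)$, while the error term is $o(1)$. \qed
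\end{proof}

By Proposition~\ref{prop:tight}, the exponent is optimal up to a constant factor for fixed $L$ and $\delta$.

\begin{corollary}[The mechanisms of~\cite{GSSSY}]\label{cor:old}
Under their original parameter assumptions, the intersection, confounded-set and certified-path mechanisms satisfy statewise DNH on any class of $\kappa$-noisy instances on which their loads are $o(\sqrt n)$. On $\kappa$-noisy instances of bounded in-degree their loss is at most $e^{-\Omega(n)}$. For the first two, the same bound holds if every sampling pool has size at least a fixed fraction of the maximum in-degree.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:cert}, all three are independent rules of constant depth $L$ and constant margin; the third is deterministic. Let $\nu=\max_j\sum_iQ_{ij}$. Iterating~\eqref{eq:load} bounds the loads by $1+\nu+\dots+\nu^L$. Under either graph condition $\nu=O(1)$. Apply Corollary~\ref{cor:loss}. \qed
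\end{proof}

\begin{remark}
The last case includes complete and regular graphs with pool thresholds linear in the degree. For the intersection mechanism, we do not need the subset-robustness hypothesis of~\cite[Theorem~1]{GSSSY}.
\end{remark}

\section{Trading communication for balance on arbitrary graphs}
It remains to enforce small loads on any graph while giving up few delegations. Both mechanisms use the same routine.

\subsection{Spreading requests}
A \emph{request} $\rho$ has a size $f_\rho>0$ and a finite, possibly empty, set $O_\rho$ of \emph{options}. Each option contains at most $s$ voters. Algorithm~\ref{alg:spread} places an amount $x_{\rho,o}$ on each option. The \emph{congestion} of a voter is the total amount on the options containing her.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require $\gamma\ge2$; $K\ge1$; an integer $k\ge0$ with $\gamma^k\ge\sum_\rho f_\rho|O_\rho|$
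\State all amounts are $0$, all voters are open, and all requests are unfilled
\For{$t=0,\dots,k$}
  \For{each unfilled request $\rho$ in parallel}
    \State raise $x_{\rho,o}$ to $f_\rho\gamma^{t-k}$, one option at a time, for all $o\in O_\rho$ containing only open voters
    \State stop as soon as $\sum_ox_{\rho,o}=f_\rho$, even in mid-raise, and declare $\rho$ filled
  \EndFor
  \State close every voter whose congestion is at least $K$
\EndFor
\end{algorithmic}
\caption{Spreading}\label{alg:spread}
\end{algorithm}

\begin{lemma}[Spreading]\label{lem:spread}
At termination every congestion is at most $\gamma K$, at most $s\sum_\rho f_\rho/K$ voters are closed, and every option of an unfilled request contains a closed voter.
\end{lemma}
\begin{proof}
After step $0$ all congestions are at most $1$. An amount raised in step $t\ge1$ was fully raised in step $t-1$, so it grows by a factor of at most $\gamma$. An open voter enters a step with congestion below $K$, and the congestion of a closed voter never changes. This proves the first claim. The second holds because the congestions sum to at most $s\sum_\rho f_\rho$. For the third, an option with no closed voter would fill its request in step $k$. \qed
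\end{proof}

\subsection{Balanced confounded-set mechanism}
Let the \emph{height} of a voter be the length of the longest walk of acceptable edges ending at her. With $L$ as in Lemma~\ref{lem:sound}, heights are at most $L$ and can be computed in $L$ rounds. They increase strictly along acceptable edges. A voter's load is therefore determined once the voters of smaller height have fixed their probabilities.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require margin $\delta$; parameters $\gamma,K$
\State $Q\gets0$
\For{$h=0,\dots,L$}
  \State each voter $i$ of height $h$ computes $\ell_i$ from~\eqref{eq:load}
  \State for each acceptable type $S$, she files a request $(i,S)$ of size $\ell_i$, with one option $\{j\}$ per edge $(i,j)$ of type $S$
  \State run Algorithm~\ref{alg:spread} afresh on these requests, with $k=\lceil2\log_\gamma n\rceil$
  \For{each voter $i$ of height $h$ in parallel}
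    \If{some $\delta$-sound $\lambda$ is supported on the types $S$ for which $(i,S)$ is filled}
      \State $Q_{ij}\gets\lambda_S\,x_{(i,S),\{j\}}/\ell_i$ for each acceptable edge $(i,j)$, where $S$ is its type
    \EndIf
  \EndFor
\EndFor
\State all voters choose independently according to $Q$
\end{algorithmic}
\caption{Balanced confounded-set delegation}\label{alg:sound}
\end{algorithm}

\begin{lemma}[Load and coverage for sound delegations]\label{lem:algsound}
Algorithm~\ref{alg:sound} yields a $\delta$-sound independent rule with loads at most $1+L\gamma K$. Its number $d$ of delegators is deterministic. Every $\delta$-sound delegation with loads at most $B$, independent or not, has at most $d+O(nB/K)$ expected delegators.
\end{lemma}
\begin{proof}
A chain visits each height at most once, so the loads at one height sum to at most $n$. Hence in each call $\sum f_\rho|O_\rho|\le n^2\le\gamma^k$ and $\sum f_\rho\le2^mn$. The amounts of a filled request $(i,S)$ sum to $\ell_i$. So a voter who passes the test delegates with probability one, and the type of her edge has law $\lambda$. Since $\ell_iQ_{ij}\le x_{(i,S),\{j\}}$, each smaller height adds at most $\gamma K$ to $\ell_j$. This proves the first two statements.

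Let $C$ be the set of voters closed in at least one call, so that $|C|\le(L+1)2^mn/K$. The $\delta$-sound vectors form a compact set, and there are finitely many sets of types. Hence there is a constant $\lambda_*>0$ with the following property: if a set $F$ of types supports no $\delta$-sound vector, then every $\delta$-sound vector has mass at least $\lambda_*$ outside $F$.

Suppose that voter $i$ fails the test, and let $F$ be her set of filled types. By Lemma~\ref{lem:spread}, all her acceptable edges with type outside $F$ lead into $C$. In any $\delta$-sound delegation, therefore,
\[
\lambda_*\,\PP[i\text{ delegates}]\le\PP[i\text{ delegates to a voter in }C].
\]
If loads are at most $B$, the right-hand sides sum to at most $B|C|$. Such a delegation has at most $d+B|C|/\lambda_*$ expected delegators. \qed
\end{proof}

\subsection{Balanced certified-path mechanism}
A certified chain cannot be stopped halfway, so the options are now whole paths. Paths that meet must then be merged, because each voter has only one delegate.

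\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require a certificate $R_i$ at each voter $i$; parameters $\gamma,K$
\State each voter files a request of size $1$ whose options are the $R$-paths starting at her
\State run Algorithm~\ref{alg:spread} with $k=\lceil(T+1)\log_\gamma n\rceil$
\State each filled request $\rho$ independently samples one path $o$ with probability $x_{\rho,o}$
\For{each voter $v$ independently}
  \If{$R_v\ne0$ and $v$ lies on a sampled path}
    \State pick a sampled path through $v$ uniformly, and delegate to the successor of $v$ on it
  \Else
    \State vote directly
  \EndIf
\EndFor
\end{algorithmic}
\caption{Balanced certified-path delegation}\label{alg:cert}
\end{algorithm}

\begin{lemma}[Load and coverage for certified delegations]\label{lem:algcert}
The output of Algorithm~\ref{alg:cert} is always $R$-certified. Conditional on the sampled paths it is an independent rule of depth at most $T$. With probability at least $1-ne^{-\gamma K/3}$, this rule has loads at most $2(T+1)\gamma K$. If some $R$-certified delegation with loads at most $B$ has $d'$ expected delegators, then the output always has at least $d'-(T+1)nB/K$ delegators.
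\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cert} there are at most $n^{T+1}$ $R$-paths, so the choice of $k$ is valid. A voter on a sampled path delegates unless her certificate is $0$, and the $R$-edges are acyclic. So every walk along edges of sampled paths extends to an $R$-path, and every delegator's chain is an $R$-path. This proves the first two statements.

Let $N(v)$ count the sampled paths through $v$, and $N(u,v)$ those using the edge $(u,v)$. Each $N(v)$ is a sum of independent indicators with mean at most $\gamma K$. By~\eqref{eq:chernoff} and a union bound, all $N(v)$ are at most $2\gamma K$ with probability at least $1-ne^{-\gamma K/3}$. A voter with $N(v)=0$ has load $1$. For the others, let $h(v)\le T$ be the length of the longest walk of sampled edges ending at $v$. Induction on $h(v)$ gives $\ell_v\le(h(v)+1)N(v)$, because
\[
\ell_v=1+\sum_{u:\,N(u,v)>0}\ell_u\frac{N(u,v)}{N(u)}\le1+h(v)\sum_uN(u,v)\le(h(v)+1)N(v).
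\]

Every voter whose request is filled delegates. The closed set $C$ has at most $(T+1)n/K$ voters, and it meets every $R$-path starting at any other voter. In a delegation with loads at most $B$, the expected number of chains meeting $C$ is at most $B|C|$. Hence at least $d'-B|C|$ requests are filled. \qed
\end{proof}

\subsection{Guarantees on every graph}
\begin{theorem}[Balanced delegation on arbitrary graphs]\label{thm:main}
Fix $m$, the margins $\alpha_b,\beta_b$, and $\kappa>0$. Let $1\le B=o(\sqrt n)$, and put $\gamma=(\sqrt n/B)^{1/3}$ and $K=\gamma B$. Let the mechanism $M$ and the class $\mathcal C$ be either
\begin{enumerate}
\item[(I)] Algorithm~\ref{alg:sound} and the $\delta$-sound delegations, for a fixed $0<\delta\le\min_b\alpha_b$; or
\item[(II)] Algorithm~\ref{alg:cert} and the $R$-certified delegations, for any given certificates $R$, assuming $\delta:=\min_b(\alpha_b-\beta_b)>0$.
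\end{enumerate}
Let $d^*$ be the largest expected number of delegators of a delegation in $\mathcal C$ with loads at most $B$. For all sufficiently large $n$, $M$ is a distributed mechanism with $O(\log n/\log\gamma)$ rounds, and on every awareness graph:
\begin{enumerate}
\item[(a)] its output is acyclic and has margin $\delta$; in case (II), every delegator gains at least $\alpha_b-\beta_b$ in each state $b$ in every realisation;
\item[(b)] at least $d^*-O(n/\gamma)$ voters delegate.
\end{enumerate}
If the instance is $\kappa$-noisy, then in every state $b$:
\begin{enumerate}
\item[(c)] $\gain_b\ge-e^{-\Omega(\gamma^2)}$, so $M$ satisfies statewise DNH;
\item[(d)] if $\mu_b+\delta d^*\ge(\frac12+\varepsilon)n$ for a fixed $\varepsilon>0$, then $P_M^b\ge1-e^{-\Omega(\gamma^2)}$; if also $\mu_b\le n/2$, then $\gain_b\ge\frac12-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\gamma\to\infty$ and $\gamma\le n^{1/6}$, so $\gamma K=\sqrt n/\gamma\ge n^{1/3}\ge\gamma^2$. Every option lies within constant distance of the voter who files the request. A step of Algorithm~\ref{alg:spread} thus takes $O(1)$ rounds: amounts are sent to the voters in each option, who report whether they are closed. There are $O(1)$ calls, each with $O(\log n/\log\gamma)$ steps, and everything else takes $O(1)$ rounds.

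Parts (a) and (b) follow from Lemmas~\ref{lem:sound} and~\ref{lem:algsound} in case (I), and from Lemmas~\ref{lem:cert} and~\ref{lem:algcert} in case (II).

For (c) and (d), in case (II) condition on the sampled paths. The load bound of Lemma~\ref{lem:algcert} fails with probability at most $n\exp(-n^{1/3}/3)\le e^{-\Omega(\gamma^2)}$, which we add to the error. In both cases we are left with an independent rule of constant depth and margin $\delta$, with $W=O(\sqrt n/\gamma)$ and $d\ge d^*-O(n/\gamma)$. Then $\sigma_b^2/W^2=\Omega(\gamma^2)$, and Corollary~\ref{cor:loss} gives (c).

For (d), apply Theorem~\ref{thm:decouple} with $\eta=\min\{\delta,\varepsilon/2\}$ and $\tilde p_i=p_i^b+(\delta-\eta)q_i$. For large $n$,
\[
\E\tilde Y\ge\mu_b+\delta d^*-\eta n-O(n/\gamma)\ge\frac n2+\frac{\varepsilon n}4.
\]
Hoeffding's inequality gives $\PP[\tilde Y<n/2]\le e^{-\varepsilon^2n/8}$, which proves the bound on $P_M^b$. If $\mu_b\le n/2$, then $P_D^b\le\frac12+o(1)$ by the Berry--Esseen theorem. \qed
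\end{proof}

\begin{remark}[Range of parameters]
For $B=n^{1/2-\varepsilon}$ the mechanisms use $O(1/\varepsilon)$ rounds and lose at most $\exp(-\Omega(n^{2\varepsilon/3}))$. For any $B=o(\sqrt n)$ they use $o(\log n)$ rounds. For $B=c\sqrt n$, Proposition~\ref{prop:barrier} shows that no distributed mechanism combines DNH with $d^*-o(n)$ delegators.
\end{remark}

\begin{remark}[Choice of certificates]
In case (II) we may compute $R$ in $T$ further rounds as in~\cite{GSSSY}. Then $\mathcal C$ contains the output of the original certified-path mechanism. If the in-degree is bounded, congestions are bounded, so for large $n$ nobody is closed and exactly the same voters delegate as in the original. With this $R$, and also in case (I), a union of $\lfloor n/2\rfloor$ $1$-stars meets both conditions in (d); for odd $n$, add one voter of competence $1/2$. Both mechanisms therefore have positive gain at a linear delegation rate.
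\end{remark}

\section{Discussion}
\noindent{\bf What the assumptions do.}
Noise is used only to bound $\sigma_b^2/W^2$ from below. Theorem~\ref{thm:decouple} itself holds for all competence vectors, and Remark~\ref{rem:noise} shows that the assumption cannot simply be deleted from Theorem~\ref{thm:main}. The balanced mechanisms also use knowledge of $n$ and two-way messages, which the one-round mechanisms of~\cite{GSSSY} do not. Corollary~\ref{cor:old} needs no information beyond that of the original mechanisms.

\smallskip\noindent{\bf Scope of the optimality claims.}
The comparison in Theorem~\ref{thm:main}(b) is additive, so it is informative when $d^*$ is large compared with $n/\gamma$. In case (II) it concerns the given certificates, and we do not optimise over incomparable ones. We prove no lower bound on the number of rounds. The square-root barrier is specific to distributed mechanisms: by Corollary~\ref{cor:loss}, a central planner who knows that $d$ voters delegate may safely allow loads $o(d)$.

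\section{Conclusion}
In noisy electorates, independent delegation with bounded depth and a fixed margin is safe in every signal state as soon as its loads are $o(\sqrt n)$. This supplies the step from competence gains to majority correctness that was left open for the confounded-set mechanism. With communication, both that mechanism and the certified-path mechanism can be balanced on every awareness graph, up to the largest order of load that a distributed mechanism can safely match.

Two questions remain. One is whether constantly many rounds can handle every $B=o(\sqrt n)$. The other is whether the decoupling theorem survives when votes remain weakly dependent after conditioning on the signal.

\appendix
\section{Useful probability bounds}
Let $Z$ be a sum of $N$ independent Bernoulli variables, with mean $\mu$ and variance $v>0$. We use the following standard facts.
\begin{description}
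\item[Hoeffding.] $\E e^{\theta(Z-\mu)}\le e^{\theta^2N/8}$ for all real $\theta$, and $\PP[Z\le\mu-y]\le e^{-2y^2/N}$ for $y\ge0$.
\item[Chernoff.] Markov's inequality for $2^Z$ gives, also when $v=0$,
\begin{equation}\label{eq:chernoff}
\PP[Z\ge y]\le e^{\mu}2^{-y}.
\end{equation}
\item[Berry--Esseen.] The distribution function of $(Z-\mu)/\sqrt v$ is uniformly within $O(1/\sqrt v)$ of the standard normal one, with an absolute constant.
\item[Mode and median.] The law of $Z$ is unimodal, and its modes lie within $1$ of $\mu$~\cite{Darroch}. If $Z$ is binomial and $\mu$ is an integer, then $\mu$ is a median~\cite{KB}.
\item[Freedman~\cite{Freedman}.] Let $N_i$ be martingale differences with $|N_i|\le c$, whose conditional variances always sum to at most $s$. Then $\PP[\sum_iN_i\le-y]\le\exp(-y^2/(2(cy+s)))$ for $y>0$.
\end{description}

\begin{lemma}[Increments of a Bernoulli sum]\label{lem:bernoulli}
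For every integer $x$, the difference $\PP[Z=x+1]-\PP[Z=x]$ is at most $1/v$, and it can be positive only if $x\le\mu$.
\end{lemma}
\begin{proof}
If the difference is positive, then $x+1$ is at most a mode, so $x\le\mu$. For the upper bound, $|1-p+pe^{\mathrm iu}|^2=1-2p(1-p)(1-\cos u)$ implies $|\E e^{\mathrm iuZ}|\le e^{-v(1-\cos u)}\le e^{-2vu^2/\pi^2}$ for $|u|\le\pi$. By Fourier inversion and $|e^{\mathrm iu}-1|\le|u|$, the difference is at most
\[
\frac1\pi\int_0^\infty u\,e^{-2vu^2/\pi^2}\,du=\frac{\pi}{4v},
\]
which is less than $1/v$. \qed
\end{proof}

\end{document}
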